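# Weight Thresholds for Database Repairing with Soft Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft repairing seeks a subset of a database that minimizes the weight of the deleted facts plus a penalty for each remaining violation of a functional dependency (FD). Its known lower bounds use weights so extreme that every FD is in effect strict or absent. We fix the FD weights to arbitrary positive rationals, bound the fact weights by a constant $c$, and compute from the weighted FD set an explicit threshold $\tau$. For every FD set and every $c>\tau$, the problem has no polynomial-time approximation scheme unless P = NP, even if all facts weigh exactly $c$. For $c\le\tau$ it is solvable in polynomial time, provided that the FD set has a single key or no left-hand side properly contains a key. This condition holds, for instance, for all minimal covers. Unless P = NP, it cannot be dropped: we give four FDs whose tractable weights are bounded by an infinite staircase.

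## 1 Introduction

A soft constraint is a rule that a database may break at a price. Such rules underlie Markov Logic Networks [11] and probabilistic models of unclean data [3], where each violation lowers the probability of a possible world. For Functional Dependencies (FDs), finding a most probable world amounts to *soft repairing*: choose a subset of the facts, paying the weight of each discarded fact and, for each FD, its weight for each violating pair that remains.

The case of strict FDs is settled. Following the work of Gribkoff, Van den Broeck and Suciu [4] on unary FDs, Livshits, Kimelfeld and Roy [8] classified every FD set as tractable or APX-complete. For soft FDs, De Sa et al. [3] solved the case of one key constraint. Carmeli, Grohe, Kimelfeld, Livshits and Tibi [2] gave a 3-approximation, a dynamic program for a single FD and some extensions, and a flow algorithm for *matching constraints* such as $\{A\to B,B\to A\}$ over $R(A,B)$. They singled out three open cases: $\{A\to B,A\to C\}$, $\{\emptyset\to A,B\to C\}$, and $\{A\to B,B\to A\}$ over $R(A,B,C)$.

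The lower bound of [2] treats the weights as input. It makes some FDs very heavy and the others negligible, and then invokes the strict dichotomy. It therefore says nothing about a given model in which a violation costs, say, a tenth of a deletion. Yet the weights of the rules are typically chosen once, and studies of data complexity for Markov logic commonly treat them as fixed [1].

So, for which weights is soft repairing tractable? We fix the FD weights and let the fact weights range over $[0,c]$ for a constant $c>0$. We define a threshold $\tau\in[0,\infty]$ by a short recursion. For every FD set and every $c>\tau$, we prove hardness of approximation, even when all facts have weight $c$. The bound is tight for every *regular* FD set, meaning one that has a single key or in which no left-hand side properly contains a key. For these sets we give a polynomial-time algorithm whenever $c\le\tau$. Regular sets include all minimal covers, all sets of unary FDs, and all FD sets over a schema with an unconstrained attribute, such as a row identifier.

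Two consequences delimit the results of [2]. First, an FD set that is hard as a set of strict constraints stays hard under *every* choice of positive weights. Second, the flow algorithm does not survive one additional attribute. With unit fact weights, $\{A\to B,B\to A\}$ over $R(A,B,C)$ is hard as soon as either FD weighs less than 1. In contrast, the other two open cases are tractable for all fixed FD weights and every fixed $c$.

We do not classify all irregular sets, but we show that their boundary can be of a different kind. For one family of four weighted FDs we determine it exactly. Unless P = NP, no finite system of polynomial inequalities in the weights describes it.

Our algorithm follows the recursion of [8] and uses the network of [2]. The main work is in the lower bound, where the reduction controls no weight at all. We split the weight of each fact between two local problems, as in Lagrangian decomposition, and use auxiliary facts to make light penalties enforce exact constraints. Related reductions from three-dimensional matching appear in scheduling [7] and in update repairing under strict FDs [6]. Hassin and Levin [5] studied how the complexity of a soft version of vertex cover depends on its numerical costs. Their graphs need not be conflict graphs of FDs.

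Section 2 gives the formal setup, and Section 3 defines the threshold and states the main theorem. Sections 4 and 5 prove its two parts. Section 6 presents the irregular example, with some details in the Appendix, and Section 7 concludes.

## 2 Formal Setup

### 2.1 Databases and FDs

We consider one relation schema with a finite attribute set $U$. A *database* $D$ is a finite set of facts over $U$. The *agree set* $\mathrm{ag}(f,g)$ consists of the attributes on which the facts $f$ and $g$ are equal. For distinct facts it is a proper subset of $U$. The pair $\{f,g\}$ *violates* the FD $X\to Y$ if its agree set contains $X$ but not $Y$. We call $X$ the *lhs* of the FD.

For an FD set $\Delta$, we write $X^+$ for the closure of $X$. The set $X$ is *closed* if $X^+=X$, a *superkey* if $X^+=U$, and a *key* if it is a minimal superkey. We call $\Delta$ *regular* if it has only one key, or if no lhs in $\Delta$ properly contains a key. A *cardinality repair* of $D$ is a largest subset with no violations, and its cost is the number of deleted facts.

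### 2.2 Soft Constraints

Each fact $f$ has a rational weight $w_f\ge0$. Each FD $\varphi$ has a rational weight $w_\varphi>0$, and $w_{\min}$ is the least FD weight. A pair of facts with agree set $S$ pays the *penalty*
$$p(S)=\sum_{(X\to Y)\in\Delta:\ X\subseteq S,\ Y\not\subseteq S} w_{X\to Y}.$$
Thus $p(S)=0$ if $S$ is closed, and $p(S)\ge w_{\min}$ otherwise. For $E\subseteq D$, put $w(E)=\sum_{f\in E}w_f$ and
$$\mathrm{val}(E)=w(E)-\sum_{\{f,g\}\subseteq E}p(\mathrm{ag}(f,g)),\qquad \mathrm{cost}(E\mid D)=w(D)-\mathrm{val}(E).$$
This is the cost function of [2]. An *optimal subset* minimizes the cost or, equivalently, maximizes the value.

A set $E$ is *pruned* if, for every $f\in E$, the total penalty between $f$ and the rest of $E$ is less than $w_f$. Deleting a fact that fails this condition does not decrease the value. Hence an optimal subset of minimum cardinality is pruned.

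### 2.3 Problem Definition: Bounded Soft Repairing

**Problem 1.** Fix the schema, the FD set $\Delta$, its weights, and a rational $c>0$. In *$c$-bounded soft repairing*, the input is a database with fact weights in $[0,c]$, and the goal is to find an optimal subset. In *$c$-uniform soft repairing*, all facts have weight exactly $c$.

We call a minimization problem *hard to approximate* if, for some $\delta>0$, a polynomial-time $(1+\delta)$-approximation for it implies P = NP.

## 3 The Threshold

Let $K\subseteq U$. A *$K$-database* is one whose facts all agree on $K$. Its agree sets belong to $\mathcal S(K)=\{S: K\subseteq S\subsetneq U\}$. A *root* of $K$ is an inclusion-minimal $S\in\mathcal S(K)$ with $p(S)>0$. Two facts of a $K$-database pay no penalty unless they agree on a root.

Suppose that $K$ has exactly two roots, $X_1$ and $X_2$. Put $\alpha=p(X_1)$, $\beta=p(X_2)$ and
$$p^\circ(S)=\alpha\,[X_1\subseteq S]+\beta\,[X_2\subseteq S],$$
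where $[\cdot]$ is 1 if the condition holds and 0 otherwise. This is the penalty of two soft key constraints. With $\min\emptyset=\infty$, define
$$\begin{aligned}
\mu&=\min\{p(S): S\in\mathcal S(K)\text{ contains exactly one root}\},\\
\sigma&=\min\{p(S): S\in\mathcal S(K),\ p(S)<p^\circ(S)\}.
\end{aligned}$$
Up to the weight $\mu$, it never pays to keep two facts that agree on just one root. Up to the weight $\sigma$, no pair worth keeping is cheaper than it would be under two key constraints.

For a general $K$, set
$$\tau(K)=\begin{cases}
\infty&\text{if $K$ has no root},\\
\tau(X^+)&\text{if $K$ has exactly one root $X$},\\
\max\{\sigma,\ \min\{\mu,\ \tau(X_1\cup X_2)\}\}&\text{if $K$ has exactly two roots $X_1,X_2$},\\
0&\text{if $K$ has three or more roots}.
\end{cases}$$
Each recursive step strictly enlarges $K$. The *threshold* of the weighted FD set is $\tau=\tau(\emptyset)$.

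**Theorem 2.** *Let $\Delta$ be a weighted FD set with threshold $\tau$, and let $c>0$ be rational.*

1. *If $c\le\tau$ and $\Delta$ is regular, then $c$-bounded soft repairing is solvable in polynomial time.*
2. *If $c>\tau$, then $c$-uniform soft repairing is hard to approximate.*

**Example 3.** The following FD sets are regular. Their weights are $w_1,w_2,\dots$ in the listed order.

| Schema | FDs | $\tau$ |
|---|---|---|
| $R(A,B)$ | $A\to B,\ B\to A$ | $\infty$ |
| $R(A,B,C)$ | $A\to B,\ B\to A$ | $\min\{w_1,w_2\}$ |
| $R(A,B,C)$ | $A\to B,\ A\to C$ | $\infty$ |
| $R(A,B,C)$ | $\emptyset\to A,\ B\to C$ | $\infty$ |
| $R(A,B,C)$ | $A\to B,\ B\to C$ | $0$ |
| $R(A,B,C)$ | $A\to B,\ B\to A,\ B\to C$ | $\min\{w_2,\max\{w_1,w_3\}\}$ |

In the last row, the roots of $\emptyset$ are $A$ and $B$. We have $p(A)=p(AC)=w_1$, $p(B)=w_2+w_3$, $p(BC)=w_2$ and $p(AB)=w_3$. So $\mu=\min\{w_1,w_2\}$, $\sigma=\min\{w_2,w_3\}$ and $\tau(AB)=\infty$. ∎

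We use the dichotomy for strict FDs in the following form.

**Theorem 4 ([8]).** *For every FD set, either a maximum-weight subset without violations can be found in polynomial time, or finding a cardinality repair is APX-complete. The latter holds for $\{AB\to C,\ AC\to B,\ BC\to A\}$ over $R(A,B,C)$.*

The next corollary does not assume regularity. It is proved at the end of Section 4.

**Corollary 5.** *Let $\Delta$ be any FD set, with any positive weights, and let $c>0$.*

1. *If $\Delta$ is on the APX-complete side of Theorem 4, then $c$-uniform soft repairing is hard to approximate.*
2. *If the left-hand sides of $\Delta$ form a chain under inclusion, then $c$-bounded soft repairing is solvable in polynomial time.*

## 4 Algorithm Below the Threshold

In this section we prove Theorem 2(1). We first restate the flow algorithm of [2] for multigraphs.

**Lemma 6.** *Given a bipartite multigraph with rational edge gains, and $\alpha,\beta\ge0$, one can find in polynomial time an edge set $E$ that maximizes*
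$$\mathrm{gain}(E)-\alpha\sum_{u\text{ left}}\binom{\deg_E u}{2}-\beta\sum_{v\text{ right}}\binom{\deg_E v}{2}.$$

*Proof.* Turn each edge into a left-to-right arc of unit capacity whose cost is minus its gain. Join a source to each left vertex $u$ by $\deg u$ unit arcs of costs $0,\alpha,2\alpha,\dots$. Join each right vertex to a sink in the same way, using $\beta$. The cheapest integral flow that uses exactly the edges of $E$ costs minus the displayed objective. It suffices to compute an integral minimum-cost flow of each possible value and take the cheapest. ∎

The algorithm is recursive. Each call receives a $K$-database with $c\le\tau(K)$, starting from $K=\emptyset$.

**Case 1: no root.** There are no violations, and we return the whole database.

**Case 2: one root $X$.** Group the facts into blocks by their $X$-values. Different blocks do not conflict, so we treat each separately. Split a block into subblocks by the $X^+$-values. The agree set of two facts from different subblocks is not closed, so they pay at least $w_{\min}$.

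Suppose that a pruned subset $E$ of the block contains facts $f$ and $g$ from different subblocks. Fewer than $c/w_{\min}$ facts of $E$ lie outside the subblock of $f$, and the same holds for $g$. Hence $|E|<2c/w_{\min}$. We enumerate all subsets that are this small, solve each subblock recursively as an $X^+$-database, and take the best candidate.

**Case 3: two roots, and $c\le\min\{\mu,\tau(X_1\cup X_2)\}$.** Group the facts into blocks by their $(X_1\cup X_2)$-values, and solve each block recursively. View a block as an edge between its $X_1$-value and its $X_2$-value, weighted by its optimal value.

Since $c\le\mu$, two facts of a pruned subset agree on both roots or on neither. So the blocks that a pruned subset meets form a matching. Conversely, different blocks of a matching do not conflict. A maximum-weight matching therefore yields an optimal subset.

**Case 4: two roots, and Case 3 does not apply.** Then $c\le\sigma$. We need the following lemma.

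**Lemma 7.** *In Case 4, if $\Delta$ is regular or $c\le w_{\min}$, then $\min\{c,p(S)\}=\min\{c,p^\circ(S)\}$ for all $S\in\mathcal S(K)$.*

Given the lemma, view each fact $f$ as an edge of gain $w_f$ between its $X_1$-value and its $X_2$-value. Lemma 6 finds an optimal subset under the penalty $p^\circ$, and we prune it with respect to $p^\circ$. If a set is pruned under $p$ or under $p^\circ$, then all its pairs pay less than $c$ under that penalty. By Lemma 7, it then has the same value under both. So the two optima are equal, and our subset is optimal under $p$.

*Proof of Lemma 7.* If $p(S)<p^\circ(S)$, then $p(S)\ge\sigma\ge c$. This proves "$\ge$". If $c\le w_{\min}$, the converse is immediate: either $p^\circ(S)\ge c$, or $S$ contains no root and $p(S)=0$.

Now let $\Delta$ be regular. By the inequality just proved, no set in $\mathcal S(K)$ that contains a root is closed. So both roots are superkeys. Their intersection contains no root, so it is closed and is not a superkey. Hence there are at least two keys, and regularity implies that no lhs properly contains a key.

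Call $X\to Y$ *active* at $K$ if $Y\not\subseteq K\cup X$. In that case $p(K\cup X)>0$, so $K\cup X$ contains a root of $K$. We claim that every call of the algorithm satisfies
$$K\subseteq (X\cap K)^+\quad\text{for every FD $X\to Y$ that is active at $K$.}\tag{1}$$
This is trivial for $K=\emptyset$. Consider a recursive step from $K$ to $K'$ and an FD $X\to Y$ that is active at $K'$. It is also active at $K$, so $K\cup X$ contains a root $Z$ of $K$. Since $Z\setminus K\subseteq X\cap K'$, property (1) for $K$ gives $Z^+\subseteq(X\cap K')^+$. It remains to see that $K'\subseteq Z^+$. In Case 2 we have $K'=Z^+$. In Case 3 the closed set $Z^+$ contains both roots, because $\mu>0$. This proves (1).

Finally, let $X\to Y$ contribute to $p(S)$, where $S\in\mathcal S(K)$. It is active, so some root $Z$ satisfies $Z\subseteq K\cup X\subseteq S$. By (1), $(X\cap Z)^+$ contains $Z$, so $X\cap Z$ is a superkey. As $X$ does not properly contain a key, $X\subseteq Z$. Thus the FD also contributes to $p(Z)$, for a root $Z\subseteq S$. Summing over the FDs gives $p(S)\le p^\circ(S)$. ∎

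The recursion has depth at most $|U|$, and the calls at each depth receive disjoint databases. As $c/w_{\min}$ is a constant, the running time is polynomial. This proves Theorem 2(1).

*Proof of Corollary 5.* (1) If $\tau=0$, apply Theorem 2(2). Otherwise $\tau\ge w_{\min}$, since a finite positive threshold is a value of $p$. Regularity was used only in Lemma 7, so the algorithm solves the $w_{\min}$-uniform problem. A pruned optimum of that problem is a cardinality repair. Hence P = NP, and the claim holds trivially.

(2) If $X\to Y$ contributes to the penalty of a root of $K$, then by minimality that root is $K\cup X$. Distinct roots are incomparable, so every $K$ has at most one. Thus $\tau=\infty$, and only Cases 1 and 2 occur. ∎

## 5 Hardness Above the Threshold

In this section we prove Theorem 2(2) from two lemmas.

**Lemma 8.** *If $K$ has at least three roots, then for every $c>0$, $c$-uniform soft repairing is hard to approximate on $K$-databases.*

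**Lemma 9.** *If $K$ has exactly two roots and $c>\max\{\mu,\sigma\}$, then $c$-uniform soft repairing is hard to approximate on $K$-databases.*

Indeed, induction on $|U\setminus K|$ shows that $c>\tau(K)$ implies hardness on $K$-databases. With one root $X$, we use the induction hypothesis, since every $X^+$-database is a $K$-database. With two roots we have $c>\sigma$. Then either $c>\tau(X_1\cup X_2)$ and the induction hypothesis applies, or $c>\mu$ and Lemma 9 applies. Lemma 8 covers the remaining case.

### 5.1 Three Roots

*Proof of Lemma 8.* Take three roots $X_1,X_2,X_3$, where $\alpha=p(X_1)$ is the least of their penalties. We reduce from the hard case named in Theorem 4. Its input is a set $T$ of triples, and two triples conflict when they differ in exactly one coordinate. The deleted triples must form a vertex cover of the conflict graph.

The Nemhauser–Trotter theorem [9] reduces vertex cover, preserving the approximation ratio, to an induced subgraph in which every cover contains at least half of the vertices. So we may assume that the minimum number of deletions satisfies $d^*\ge|T|/2$.

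We start with a fact-by-fact encoding in the style of [8]. Map a triple $t$ to a *main fact* whose value in attribute $A$ is the subtuple $(t_i: A\notin X_i)$. If two triples differ exactly in the coordinates $J$, then their facts have the agree set $\bigcap_{i\in J}X_i$. For $|J|=1$ the penalty is at least $\alpha$. For $|J|\ge2$ the agree set contains $K$ and is a proper subset of a root, so the penalty is zero.

Let $k=\lceil c/\alpha\rceil-1$ and $\varepsilon=c-k\alpha\in(0,\alpha]$. For each $X_1$-value that occurs, add $k$ *padding facts* with this value and with fresh constants outside $X_1$. Any two facts with the same $X_1$-value have the agree set $X_1$, and padding facts have no other conflicts. All facts get weight $c$.

Any subset can be normalized in polynomial time without increasing its cost. Suppose that a padding fact is missing. If a main fact with the same $X_1$-value is present, replace it by the padding fact. Otherwise add the padding fact, which incurs a penalty of at most $(k-1)\alpha<c$. Once all padding facts are present, a main fact has net gain $\varepsilon$, while a conflict between main facts costs at least $\alpha\ge\varepsilon$. So we can delete main facts until no such conflict remains.

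A normalized subset corresponds to a vertex cover of some size $d$, and conversely. Its cost is $b+\varepsilon d$, where $b$ does not depend on the subset and $b\le\kappa|T|$ for $\kappa=\alpha\bigl(k+\binom k2\bigr)$. Since $b\le2\kappa d^*$, a $(1+\delta)$-approximation gives
$$d\le\bigl(1+\delta(1+2\kappa/\varepsilon)\bigr)d^*.$$
For small enough $\delta$, this implies P = NP by Theorem 4. ∎

### 5.2 Two Roots: From Switches to Hardness

Let $K$ have exactly two roots $X_1,X_2$, with penalties $\alpha,\beta$. We describe databases by bipartite multigraphs. An edge $e$ with left endpoint $u$ and right endpoint $v$ stands for the fact with the value

- $0$ in the attributes of $X_1\cap X_2$;
- $u$ in those of $X_1\setminus X_2$;
- $v$ in those of $X_2\setminus X_1$;
- $e$ in all other attributes.

This is a $K$-database. Disjoint edges pay nothing. Edges that share only a left endpoint pay $\alpha$, and edges that share only a right endpoint pay $\beta$. Parallel edges, which we use only when $X_1\cup X_2\ne U$, have the agree set $X_1\cup X_2$. A *pendant edge* at a vertex is an edge to a new leaf.

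A *gadget* is a fixed multigraph with three distinguished edges, called *ports*. Each port has one *outer* endpoint, which meets no other edge of the gadget. All other vertices are *inner*. Ports have weight $c$, and the other edges have weight at most $c$.

A gadget may also specify a set $S$ with $X_1\subseteq S\subsetneq U$, and disjoint classes of *twin* edges. Twins share an inner left endpoint. If $X_2\subseteq S$ they must be parallel, and otherwise they must be ports. In the attributes of $S$, we identify the names of the edges of a class, and also the names of their right endpoints. Twins then have the agree set $S$.

Assign to the $i$th port a rational *share* $s_i\in(0,c)$, such that neither $s_i$ nor $c-s_i$ is an integer multiple of $\alpha$ or of $\beta$. The *local value* of a set of gadget edges is its value when each port counts with its share in place of its weight. The gadget is a *switch* if the sets of maximum local value induce exactly two subsets of the ports, and these are complementary. We name them *on* and *off*.

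**Lemma 10.** *If a switch exists, then $c$-bounded soft repairing is hard to approximate on $K$-databases. If all edges of the switch have weight $c$, the same holds for $c$-uniform soft repairing.*

The proof uses the following result.

**Theorem 11 (Petrank [10]).** *There are constants $L$ and $\varepsilon_0>0$ for which the following is NP-hard. Given a three-dimensional matching instance with three parts of size $n$, in which every element lies in at most $L$ triples, distinguish the case of a perfect matching from the case where every matching has at most $(1-\varepsilon_0)n$ triples.*

We also use an elementary observation. If $s,\lambda>0$ and $s$ is not an integer multiple of $\lambda$, then over the integers $m\ge0$,
$$sm-\lambda\binom m2\quad\text{is maximized only at }m=\lfloor s/\lambda\rfloor+1.\tag{2}$$
This holds because the increment from $m$ to $m+1$ is $s-\lambda m$.

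*Proof of Lemma 10.* Take an instance as in Theorem 11. We may assume that every element lies in some triple.

*Construction.* Create a copy of the switch for each triple and a vertex for each element. For a triple $t$, extend the $i$th port through its outer endpoint into a path that ends at the element $t_i$, using new intermediate vertices. The path has three edges, counting the port, if the port belongs to the on pattern. Otherwise it has four. The side on which the path ends depends only on $i$, so the graph is bipartite.

Call the vertices of these paths, from the outer endpoints onward, *connectors*. Along the $i$th path, give them the shares $c-s_i,\ s_i,\ c-s_i,\dots$ in turn. An element receives the same share from all its paths. For a connector with share $s$, let $\lambda=\alpha$ if it is on the left and $\lambda=\beta$ otherwise, and attach $\lfloor s/\lambda\rfloor$ pendant edges to it. All new edges have weight $c$. The resulting database $D$ has $O(n)$ facts.

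The identifications affect the penalties of twins only. Indeed, different vertices still have different values on their root, so disjoint edges agree on no root. Moreover, if two distinct right vertices had their names identified, then their only common neighbor is the left endpoint of the two twins.

*Local values.* At a connector with share $s$, suppose that a subset keeps $a$ pendant edges and $j$ path edges, and let $m=a+j$. Define the local value there as
$$ca+sj-\lambda\binom m2=(c-s)a+\Bigl(sm-\lambda\binom m2\Bigr).$$
By (2), it is maximal exactly when all pendant edges and one path edge are kept.

The two shares of every path edge, including a port, add up to $c$. Every penalty arises either within one switch or at one connector. Hence $\mathrm{val}(E)$ is the sum of the local values of all switches and connectors. Let $W\ge0$ be the sum of their maxima. Call a switch or a connector *bad* for $E$ if it misses its maximum. There are only finitely many local problems, so each bad one loses at least a constant $\eta>0$.

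Suppose that a switch and the connectors on one of its paths are not bad. Then the edges of the path are alternately kept and deleted. By the choice of the length, the last edge is kept exactly when the switch is on.

*Completeness.* Given a perfect matching, turn on exactly the switches of its triples, alternate along the paths, and keep all pendant edges of the connectors. Each element keeps exactly one path edge, so the value is $W$.

*Soundness.* Suppose that $x$ switches and connectors are bad for $E$. Call a triple *clean* if neither its switch nor any connector on its paths is bad. At most $Lx$ triples are not clean. The clean triples that are on form a matching, because an element that is not bad keeps only one path edge. This matching covers every element all of whose triples are clean. So it misses at most $3Lx$ elements.

In the negative case of Theorem 11, every matching misses at least $3\varepsilon_0n$ elements. Hence every subset has value at most $W-\eta\varepsilon_0n/L$.

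The optimal cost is therefore $w(D)-W$ in the positive case, and at least $w(D)-W+\eta\varepsilon_0n/L$ in the negative case. Since $w(D)-W\le w(D)=O(n)$, a $(1+\delta)$-approximation distinguishes the two for a small enough constant $\delta$. ∎

### 5.3 Constructing the Switches

*Proof of Lemma 9.* Call $S\in\mathcal S(K)$ *discounted* if $p(S)<\min\{c,p^\circ(S)\}$. Such a set exists because $c>\sigma$, and it contains a root. We construct a switch whose edges all have weight $c$, and apply Lemma 10.

Below, $\varepsilon>0$ is a sufficiently small rational. Every share is a nonconstant affine function of $\varepsilon$, so we can also choose $\varepsilon$ to avoid the forbidden multiples of $\alpha$ and $\beta$.

**Some discounted set $S$ contains exactly one root.** Name this root $X_1$, and put $\gamma=p(S)<\min\{c,\alpha\}$. The gadget has one inner left vertex with three ports $f,g,h$, of which $f$ and $g$ are twins. Their shares are $\gamma+\varepsilon$, $\gamma+\varepsilon$ and $\gamma+2\varepsilon$, respectively.

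Both $\{f,g\}$ and $\{h\}$ have local value $\gamma+2\varepsilon$. The sets $\emptyset$, $\{f\}$ and $\{g\}$ have less. Adding $f$ or $g$ to a set that contains $h$ changes the local value by at most $\gamma+\varepsilon-\alpha<0$. So the gadget is a switch.

**Every discounted set contains both roots.** A set $S'$ that attains $\mu$ is not discounted, although $p(S')<c$. Hence $p^\circ(S')\le p(S')<c$. Naming the roots so that $\alpha\le\beta$, we obtain $\alpha<c$. Take a discounted set $S$, put $\gamma=p(S)<\min\{c,\alpha+\beta\}$, and define
$$d=\max\{0,\gamma-\alpha\}+\varepsilon,\qquad s=c-d,\qquad r=2d+\alpha-\gamma=|\alpha-\gamma|+2\varepsilon .$$
We have $\alpha,\gamma<c$, as well as $\gamma-\alpha<\beta$ and $\alpha-\gamma\le\beta$. For small $\varepsilon$, these give
$$\alpha<s<c,\qquad 0<d<\min\{r,\beta\},\qquad r<\min\{c,2\beta\}.\tag{3}$$

Let $N=\lfloor s/\alpha\rfloor+1\ge2$. The gadget has two parallel twins between a left vertex $u$ and a right vertex $v$. At $u$ there are also $N-2$ pendant edges and two ports of share $s$. At $v$ there is one port of share $r$.

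Suppose that a set keeps $i$ pendant edges, $a$ ports at $u$, $j$ twins, and $b$ ports at $v$. With $m=i+a+j$, its local value is
$$di+\Bigl(sm-\alpha\binom m2\Bigr)+\Bigl(dj+(\alpha-\gamma)[j=2]+b(r-\beta j)\Bigr).$$
The first term is maximal only at $i=N-2$. By (2), the second is maximal only at $m=N$. The third takes the following values.

| | $j=0$ | $j=1$ | $j=2$ |
|---|---|---|---|
| $b=0$ | $0$ | $d$ | $r$ |
| $b=1$ | $r$ | $r+d-\beta$ | $2r-2\beta$ |

By (3), its maximum is $r$, attained only at $(j,b)=(0,1)$ and $(j,b)=(2,0)$. So the three terms are simultaneously maximal exactly when $i=N-2$ and $(a,j,b)$ is $(2,0,1)$ or $(0,2,0)$. The first choice keeps all three ports and the second keeps none. Hence the gadget is a switch. ∎

This completes the proof of Theorem 2.

## 6 A Staircase for an Irregular FD Set

Over $R(A,B,C,C')$, let $\Delta_\theta$ consist of the FDs
$$A\to BCC',\qquad B\to ACC',\qquad AB\to CC',\qquad AB\to C.$$
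The first three have weight 1, and the last has a rational weight $\theta>0$. The keys are $A$ and $B$, so the set is irregular. These are also the roots of $\emptyset$, with $\alpha=\beta=1$. Since $p\ge p^\circ$ on $\mathcal S(\emptyset)$, we get $\tau=\infty$. Nevertheless, the true boundary is finite.

**Theorem 12.** *Let $k=\lfloor1/\theta\rfloor+1$ and $c^*=3(k+1)+1/k$. For $\Delta_\theta$:*

1. *$c$-bounded soft repairing is hard to approximate if $c>c^*$;*
2. *$c$-bounded soft repairing is solvable in polynomial time if $c\le c^*$;*
3. *$c$-uniform soft repairing is solvable in polynomial time for every $c$.*

Consider the curve $c=3/\theta+5$. On it, the bounded problem is tractable whenever $1/\theta$ is an integer, and hard whenever $1/\theta$ has fractional part $3/4$. A polynomial in $\theta$ and $c$ changes sign only finitely often along this curve. So, unless P = NP, no finite Boolean combination of polynomial inequalities describes the tractable pairs $(\theta,c)$.

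We prove part (1) here, and parts (2) and (3) in the Appendix.

*Proof of Theorem 12(1).* We construct a switch with $S=ABC$. Parallel edges then pay 3 if they are twins, and $3+\theta$ otherwise. Put
$$s=k+1+\varepsilon,\qquad \xi=(1+2\varepsilon)/k.$$
Since $1/k<\theta$ and $c>c^*$, we can choose a rational $\varepsilon\in(0,1)$ such that $\xi\le\theta$, $3s+\xi\le c$, and $c-s$ is not an integer.

Join two vertices $u$ and $v$ by a twin class of $k$ *heavy* edges of weight $3s+\xi$, and by a twin class of $k+2$ *light* edges of weight $3s$. Add two ports at $u$ and one at $v$, all of share $s$. Finally, add a pendant edge of weight $s$ at $v$.

Write $H(m)=sm-\binom m2$. By (2), $H$ is maximal only at $k+2$. Suppose that a set keeps $i$ heavy and $j$ light edges, and has degrees $m_u$ and $m_v$ at $u$ and $v$. Its local value is
$$H(m_u)+H(m_v)+\bigl(H(i+j)+i(\xi-\theta j)\bigr).$$
If $j\ge1$, the last term is at most $H(k+2)$. Equality requires $i+j=k+2$, and it holds for $(i,j)=(0,k+2)$. If $j=0$, the last term increases strictly with $i\le k$, and at $i=k$ it equals $H(k)+1+2\varepsilon=H(k+2)$.

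Thus the maximum local value is $3H(k+2)$. Every maximizer has $m_u=m_v=k+2$ and $i+j\in\{k,k+2\}$, and both options occur. The first keeps all ports and the second keeps none. Lemma 10 completes the proof. ∎

## 7 Conclusions and Open Problems

We studied soft repairing with fixed FD weights and bounded fact weights. Above an explicit threshold, the problem is hard to approximate for every FD set, even when all facts have the same weight. For regular FD sets, it is solvable in polynomial time up to and including that threshold.

**Open Problems.** The main remaining question concerns irregular sets with $c\le\tau$, when the algorithm reaches Case 4. Is every such problem either tractable or hard to approximate? Unless P = NP, Theorem 12 shows that a classification must separate uniform from bounded weights, and that it cannot consist of finitely many polynomial inequalities for each FD set. A second question concerns Case 2, where the exponent of the running time grows with $c/w_{\min}$. We do not know for which FD sets the problem is fixed-parameter tractable in this ratio.

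## A Details for Section 6

*Proof of Theorem 12(2).* Group the facts into blocks by their $AB$-values. For a subset $P$ of a block, let $\nu(P)$ be $w(P)$ minus $\theta$ times the number of pairs in $P$ that differ on $C$. Writing $E_e$ for the part of $E$ in the block $e$, we have
$$\mathrm{val}(E)=\sum_{e}\Bigl(\nu(E_e)-\binom{|E_e|}{2}\Bigr)-\sum_{u}\binom{\deg_Eu}{2}-\sum_{v}\binom{\deg_Ev}{2},\tag{4}$$
where $u$ ranges over the $A$-values and $v$ over the $B$-values.

For each block and each feasible size $t\le k+2$, find by enumeration a $t$-element subset $Q_t$ that maximizes $\nu$. Put $g(t)=\nu(Q_t)$. The *capacity* of the block is $k+2$ if $Q_{k+2}$ exists and is pruned. Otherwise it is the smaller of $k+1$ and the size of the block.

Some optimal subset respects the capacities. To see this, take one of minimum cardinality. It is pruned, and two facts of a block pay at least 3. Since $3(k+2)>c$, it has at most $k+2$ facts in each block. Replace its part in each block by the set $Q_t$ of the same size. By (4), the result is again optimal and of minimum cardinality. It is therefore pruned, as are all its subsets, and so it respects the capacities.

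We claim that $G(t)=g(t)-\binom t2$ is concave between 0 and the capacity. Equivalently,
$$g(t-1)+g(t+1)\le2g(t)+1\tag{5}$$
whenever $t\ge1$ and $t+1$ is at most the capacity.

For $t\le k$, move a fact of $Q_{t+1}\setminus Q_{t-1}$ from $Q_{t+1}$ to $Q_{t-1}$. This gives two sets of size $t$, and the sum of their $\nu$-values drops by at most $\theta(t-1)\le\theta(k-1)\le1$. So (5) holds.

For $t=k+1$, the set $Q=Q_{k+2}$ is pruned. Every $z\in Q$ thus satisfies $w_z>3(k+1)+\theta n_z$, where $n_z$ counts the facts of $Q$ that differ from $z$ on $C$. Choose distinct $x,y\in Q$. Summing over the other $k$ facts and using $c\le c^*$, we get
$$\nu(Q\setminus\{x,y\})>3k(k+1)\ge kc-1\ge g(k)-1.$$
Consequently,
$$2g(k+1)\ge \nu(Q\setminus\{x\})+\nu(Q\setminus\{y\})\ge \nu(Q)+\nu(Q\setminus\{x,y\})\ge g(k+2)+g(k)-1,$$
which is (5).

Now replace each block by as many parallel edges as its capacity, with gains $G(t)-G(t-1)$ for $t=1,2,\dots$. The gains are nonincreasing, so the best $t$ of them sum to $G(t)$. By (4), Lemma 6 finds an optimal number $t$ of facts for every block. We return the union of the corresponding sets $Q_t$. ∎

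*Proof of Theorem 12(3).* Let all facts have weight $c$. Maximizing $\nu$ over the $t$-element subsets of a block now means maximizing the number of pairs that agree on $C$. Partition the block into classes by the $C$-values, and list the facts class by class, with larger classes first. The first $t$ facts are optimal, because their vector of class sizes majorizes that of any other $t$-element subset, and $m\mapsto\binom m2$ is convex.

This computes $g(t)$ for every $t$. The increment $g(t)-g(t-1)$ is $c$ minus $\theta$ times the number of facts in the classes preceding that of the $t$th fact. It is nonincreasing, so $G$ is concave over its whole range. The reduction to Lemma 6 then applies with the size of each block as its capacity. ∎
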